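# Two-sided error estimates for the optimal control of the integral fractional Laplacian, uniform in the fractional order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite element error in a box-constrained linear-quadratic control problem for the integral fractional Laplacian, up to constants independent of both the mesh size $h$ and the order $s$. We work on convex polytopes and convex $C^2$ domains in dimension $n\ge2$, with quasi-uniform meshes, piecewise linear states, a fixed regularization parameter, and bounded data of bounded variation. Let $\ell^2=\int_h^1t^{2s-2}\,dt$. The $L^2$-error of the control is $O(h^2+(1-s)^2h\ell)$ for the variational discretization and $O(h\ell)$ for piecewise constant controls. Suppose that zero lies strictly between the control bounds and that the adjoint state satisfies a Hopf-type condition near one boundary point. Then both bounds are attained on every sufficiently fine mesh, the first for all $s\in(0,1)$ and the second for $s$ bounded away from zero. In that case the variational discretization has error $O(h^2)$ exactly when $1-s=O(h^{1/2})$, and at $s=1/2$ both schemes have the exact order $h|\log h|^{1/2}$.

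**AMS** 35R11, 49J20, 49M25, 65N15, 65N30.

## 1. Introduction

Fractional diffusion describes transport by long jumps. Its order $s\in(0,1)$ is a parameter of the model, and classical diffusion is the limit $s\to1$. The known error estimates for optimal control do not reflect this limit. For the Laplacian, the variational discretization of Hinze [9] approximates the control with order $h^2$, one order better than piecewise constants. For the integral fractional Laplacian on smooth domains, D'Elia, Glusa, and Otárola [6] obtained the order $h^{\min\{s+1/2,1\}-\epsilon}$ for both schemes, with constants that depend on $s$. A full order thus separates $s=1$ from every $s<1$. We determine how far the estimates of [6] can be improved on convex domains, in $h$ and $s$ simultaneously.

The analysis in [6] rests on that of the state equation in [1], and it was extended to semilinear problems on polytopes in [14]. For the state equation, Borthagaray, Leykekhman, and Nochetto [2] replaced the loss of $\epsilon$ by powers of $|\log h|$. They also observed that the squared energy error bounds the $L^2$-error from below [2, Remark 3.11]. The Besov shift theorems of [3, 4] reduce the logarithmic losses further, and we claim no novelty for the exponent in our upper bounds at a fixed $s$. The limit $s\to1$ of the continuous problem is quantified in [5, 10], but comparison with the local solution produces an error term that does not decay with $h$. We know of no earlier estimate that exhibits the transition to $h^2$, and of no earlier lower bound that matches it.

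Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a bounded convex domain that is a polytope or has a $C^2$ boundary. Given $\alpha>0$ and $a<b$, the problem is to minimize
$$
J(u,z)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2 \tag{1.1}
$$
subject to
$$
(-\Delta)^su=f+z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c,\qquad a\le z\le b\ \text{ in }\Omega. \tag{1.2}
$$
The data may depend on $s$. We assume that the norms of $f$ and $u_d$ in $L^\infty(\Omega)\cap BV(\Omega)$ are at most $M$.

Let $\bar z$ be the optimal control and $\bar p$ the adjoint state. Let $\bar g$ and $\bar z_{\mathscr T}$ be the variational and piecewise constant approximations of $\bar z$ on a quasi-uniform mesh $\mathscr T$ of size $h$. Set
$$
\ell(t)=\Big(\int_t^1\tau^{2s-2}\,d\tau\Big)^{1/2},\qquad E=h^2+(1-s)^2\,h\,\ell(h).
$$
Our main results, Theorems 4.4, 4.5, and 4.7, are
$$
\|\bar z-\bar g\|_{L^2(\Omega)}\approx E,\qquad \|\bar z-\bar z_{\mathscr T}\|_{L^2(\Omega)}\approx h\,\ell(h), \tag{1.3}
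$$
with constants independent of $s$ and $h$. The upper bounds need no further assumption. The lower bounds hold for small $h$ under the following condition, where $d=\operatorname{dist}(\cdot,\partial\Omega)$.

> **(H)** We have $a<0<b$, and there are $x_0\in\partial\Omega$, $\rho\in(0,1]$, and $\kappa>0$ such that one of the functions $\pm\bar p$ is at least $\kappa d^s$ in $\Omega\cap B_\rho(x_0)$.

The second lower bound also requires $s\ge s_0$ for some fixed $s_0>0$. Condition (H) holds uniformly in $s$ for the unit disc benchmark of [6]; see section 5. Under these assumptions, (1.3) has the following consequences.

- For $s\ge3/4$ the variational error is comparable to $h^2+(1-s)^2h$. The quadratic rate persists down to $h\approx(1-s)^2$ and no further.
- The ratio of the two errors is comparable to $h+(1-s)^2$. This is the exact benefit of not discretizing the control.
- For fixed $s\neq1/2$, the exponent $\min\{s+1/2,1\}$ is attained and cannot be raised. At $s=1/2$, the estimates of [6] are false with $\epsilon=0$: both errors have the order $h|\log h|^{1/2}$.

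The upper bounds treat the integral operator as a perturbation of the spectral one. Their difference is known to be positivity preserving [13], and its kernel is available by subordination [17]. We use that this kernel carries a factor $s(1-s)$. The lower bounds use the factorization $-\Delta=(-\Delta)^{1-s}(-\Delta)^s$, which Kassmann and Silvestre [11] applied to the superharmonicity of eigenfunctions. Lemma 2.3 is a dilation version of the difference quotient method of Savaré [16], which was developed for fractional problems in [3, 4].

Section 2 contains uniform estimates for the state equation, and section 3 does the same for the optimal variables. Section 4 proves the error bounds. Section 5 gives examples.

## 2. Notation and preliminaries

We write $\varepsilon=1-s$ and $\Omega_t=\{x\in\Omega:d(x)<t\}$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and functions on $\Omega$ are extended by zero. The constants $c$, $C$, $h_0$, and those hidden in $\lesssim$ and $\approx$, may depend on $\Omega,\alpha,a,b,M$ and on the mesh constant $\sigma$ of section 4. In lower bounds they may also depend on $x_0,\rho,\kappa$. **They never depend on $s$ or $h$.**

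Since $\partial\Omega$ is Lipschitz, $|B_r(x)\cap\{d<t\}|\lesssim tr^{n-1}$ for all $x,r,t$. Dyadic summation gives
$$
\int_{\{d<t\}}\frac{dy}{(|x-y|+\tau)^{n+2s}}\lesssim \frac{t}{\tau^{1+2s}},\qquad
\varepsilon\int_{B_r(x)}d^{-s}\lesssim r^{n-s},\qquad
\varepsilon\int_{\{d<t\}}d^{-s}\lesssim t^{1-s}, \tag{2.1}
$$
the last for $t\le1$. Conversely, for $x\in\partial\Omega$, $r\le1$, $t\le cr$, and $D\in\{\Omega,\Omega^c\}$,
$$
|D\cap B_r(x)\cap\{t/2<d<t\}|\gtrsim tr^{n-1}. \tag{2.2}
$$
For $\delta>0$ we fix $\chi_\delta\in C_0^\infty(\mathbb R^n;[0,1])$, equal to $1$ on $\{d\le\delta\}$ and to $0$ on $\{d\ge3\delta\}$, with $|D^k\chi_\delta|\lesssim\delta^{-k}$ for $k=1,2$.

For $2t\le r\le1$, the monotonicity of $\tau^{2s-2}$ gives
$$
\ell(t)^2\approx\sum_{j\ge0,\ 2^jt\le1}(2^jt)^{2s-1}\gtrsim1+t^{2s-1},\qquad \int_t^r\tau^{2s-2}d\tau\ge\frac r2\,\ell(t)^2. \tag{2.3}
$$
We always take $h\le1/2$ and abbreviate $\ell=\ell(h)$. Since $\ell\approx1$ for $\varepsilon\le1/4$,
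$$
E\approx(h+\varepsilon h^{1/2})(h+\varepsilon h^{1/2}\ell)\lesssim h\ell. \tag{2.4}
$$

### 2.1. Function spaces

Let $\widetilde H^s(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in $H^s(\mathbb R^n)$, and set
$$
\mathcal A(v,w)=\frac{C(n,s)}2\iint\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\,dx\,dy,\qquad \|v\|_s=\mathcal A(v,v)^{1/2}.
$$
Here $C(n,s)\approx s\varepsilon$ is the constant for which the symbol is $|\xi|^{2s}$. We also use the norm
$$
\|F\|_\star=\|F\|_{L^\infty}+\sup_{\xi\ne0}|\xi|^{-1/2}\|F(\cdot+\xi)-F\|_{L^2(\mathbb R^n)}.
$$
For $F$ supported in $\overline\Omega$, it controls $\|F\|_{H^{1/3}(\mathbb R^n)}$.

Let $\Lambda$ be the Dirichlet Laplacian in $\Omega$, and let $\mathbb H^t$ be its Hilbert scale, with norm $|v|_t=\|\Lambda^{t/2}v\|$. For $v\in C_0^\infty(\Omega)$ we have
$$
\|d^{-s}v\|\le2|v|_s,\qquad \varepsilon\|d^{-s}v\|^2\lesssim\|v\|_s^2. \tag{2.5}
$$
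The first bound follows by interpolation from the Hardy inequality $\|v/d\|\le2\|\nabla v\|$ for convex domains [12]. For the second, keep only the part $\Omega\times\Omega^c$ of $\mathcal A(v,v)$, and use that $\Omega^c$ contains a half-space at distance $d(x)$ from $x\in\Omega$.

We measure the size of $w$ near the boundary by
$$
\beta_w(t)=\sup_{r\ge t}r^{-1/2}\|d^{-s}w\|_{L^2(\Omega_r)}.
$$

**Lemma 2.1 (spectral versus integral operator).** *We have $\mathbb H^s=\widetilde H^s(\Omega)$ and $|v|_s\approx\|v\|_s$. There is an integral operator $K$ such that, for $v,w$ in this space and $t>0$,*
$$
(\Lambda^{s/2}w,\Lambda^{s/2}v)=\mathcal A(w,v)+(Kw,v), \tag{2.6}
$$
$$
\big\|d^s\big(|Kw|+d|\nabla Kw|\big)\big\|_{L^2(\Omega_t)}\lesssim\varepsilon\,t^{1/2}\beta_w(t). \tag{2.7}
$$

*Proof. Step 1.* Let $q_t(x,y)\ge0$ be the Gaussian heat kernel minus the Dirichlet heat kernel of $\Omega$. The formula $\lambda^s=\frac s{\Gamma(1-s)}\int_0^\infty(1-e^{-t\lambda})t^{-1-s}dt$ gives (2.6) for $v,w\in C_0^\infty(\Omega)$, where $K$ has the kernel
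$$
k(x,y)=\frac s{\Gamma(1-s)}\int_0^\infty q_t(x,y)\,t^{-1-s}\,dt .
$$
The Gaussian is bounded by a multiple of $\min\{t^{-n/2},t^2|x-y|^{-n-4}\}$. The function $q_t(\cdot,y)$ is caloric, vanishes initially, and equals the Gaussian on $\partial\Omega$. The maximum principle therefore gives $q_t\lesssim t^2d(y)^{-n-4}$. Thus
$$
q_t(x,y)\lesssim\min\{t^{-n/2},t^2\varrho^{-n-4}\},\qquad \varrho=|x-y|+d(x)+d(y).
$$
Extend $q_t$ by zero to $t\le0$. The interior gradient estimate on $B_{d(x)/2}(x)\times(t-d(x)^2/4,t]$ shows that $d(x)|\nabla_xq_t|$ obeys the same bound. Since $1/\Gamma(1-s)\approx\varepsilon$, integration in $t$ yields
$$
k(x,y)+d(x)|\nabla_xk(x,y)|\lesssim s\varepsilon\,\varrho^{-n-2s}.
$$

*Step 2.* Let $\mathcal H$ be the operator with kernel $d(x)^sd(y)^s\varrho^{-n-2s}$. For $j\in\mathbb Z$, let $A_j=\Omega_{2^jt}\setminus\Omega_{2^{j-1}t}$. By Schur's test and (2.1), the norm of $\mathcal H$ from $L^2(A_j)$ to $L^2(A_i)$ is at most $C2^{-|i-j|(s+1/2)}$. Hence $\mathcal H$ is bounded on $L^2(\Omega)$, and
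$$
|(Kw,v)|\lesssim\varepsilon\|d^{-s}w\|\,\|d^{-s}v\|.
$$
With (2.5), this proves the equivalence of norms and extends (2.6) by density. For $W=d^{-s}|w|$ we also obtain
$$
\|\mathcal HW\|_{L^2(\Omega_t)}\lesssim\sum_{j\ge0}2^{-j(s+1/2)}\|W\|_{L^2(\Omega_{2^jt})}\lesssim s^{-1}t^{1/2}\beta_w(t).
$$
The factor $s$ in the kernel bound cancels $s^{-1}$, and (2.7) follows. ∎

### 2.2. The state equation

For $F\in L^2(\Omega)$, let $w=\mathbf S_0F\in\widetilde H^s(\Omega)$ solve $\mathcal A(w,v)=(F,v)$ for all $v\in\widetilde H^s(\Omega)$. By Lemma 2.1, $\|w\|\lesssim\|w\|_s\lesssim\|F\|$.

**Lemma 2.2 (bounded right-hand sides).** *Let $\|F\|_{L^\infty}\lesssim1$ and $w=\mathbf S_0F$. Define $G=F$ in $\Omega$, and*
$$
G(y)=-C(n,s)\int_\Omega\frac{w(x)\,dx}{|x-y|^{n+2s}}\quad(y\in\Omega^c),\qquad
N(x)=-C(n,\varepsilon)\int_{\Omega^c}\frac{G(y)\,dy}{|x-y|^{n+2\varepsilon}}\quad(x\in\Omega).
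$$
*Then $|w|\lesssim d^s$, $|G|\lesssim\varepsilon d^{-s}$ in $\Omega^c$, and $\|G\|_{L^1(\mathbb R^n)}\lesssim1$. For bounded, compactly supported $v\in H^s(\mathbb R^n)$,*
$$
\mathcal A(w,v)=\int_{\mathbb R^n}Gv. \tag{2.8}
$$
*In the sense of distributions in $\Omega$,*
$$
-\Delta w=(-\Delta)^\varepsilon F+N,\qquad |N|\lesssim\varepsilon d^{s-2}. \tag{2.9}
$$

*Proof.* Given $x\in\Omega$, enclose $\Omega$ in a slab $\{0<t<\operatorname{diam}\Omega\}$ whose face $t=0$ is at distance $d(x)$ from $x$. The function $(t(\operatorname{diam}\Omega-t))_+^s/\Gamma(1+2s)$ has fractional Laplacian $1$ in the slab [7]. Comparison gives $|w|\lesssim d^s$.

For $y\in\Omega^c$ we have $|w(x)|\lesssim|x-y|^s$, which gives the pointwise bound on $G$. The $L^1$ bound follows from (2.1) and from $|G|\lesssim s\varepsilon d^{-n-2s}$ where $d\ge1$.

For $v\in C_0^\infty(\mathbb R^n)$, identity (2.8) holds for $(1-\chi_\delta)v$ by the definitions of $w$ and $G$. By (2.1), $|(-\Delta)^s(\chi_\delta v)|\le C_v\delta(d+\delta)^{-1-2s}$. Hence $\mathcal A(w,\chi_\delta v)=O(\delta^{1-s})$ as $\delta\to0$. This proves (2.8) for smooth $v$, and mollification gives the general case.

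Consequently $\widehat G=|\xi|^{2s}\widehat w$, that is, $-\Delta w=(-\Delta)^\varepsilon G$. Splitting $G$ into its parts in $\Omega$ and $\Omega^c$ gives the identity in (2.9). Finally, (2.1) on dyadic annuli about $x$ gives $|N(x)|\lesssim\varepsilon\sum_{j\ge0}(2^jd(x))^{s-2}$. ∎

**Lemma 2.3 (square integrable right-hand sides).** *If $w=\mathbf S_0F$, then $\beta_w(h)\lesssim\ell(h)\|F\|$.*

*Proof.* Assume $0\in\Omega$ and $\|F\|=1$. The dilations $\Phi_tv(x)=e^{(n/2-s)t}v(e^tx)$, $t\ge0$, map $\widetilde H^s(\Omega)$ isometrically into itself. Thus
$$
\nu(t)^2:=t^{-1}\|w-\Phi_tw\|_s^2=2t^{-1}(F,w-\Phi_tw).
$$
Since $2(I-\Phi_t)=(I-\Phi_{2t})+(I-\Phi_t)^2$, we obtain
$$
\nu(t)^2=\nu(2t)^2+t^{-1}\big(F,(I-\Phi_t)v\big),\qquad v=w-\Phi_tw.
$$
The identity $\partial_t\Phi_tv=\operatorname{div}(x\Phi_tv)-(n/2+s)\Phi_tv$ shows that
$$
\|(I-\Phi_t)v\|_{H^s(\mathbb R^n)}+t^{-1}\|(I-\Phi_t)v\|_{H^{s-1}(\mathbb R^n)}\lesssim\|v\|_s=t^{1/2}\nu(t).
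$$
Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and split $\widehat F$ at $\langle\xi\rangle=1/t$. This gives $|(F,(I-\Phi_t)v)|\lesssim t^{s+1/2}\gamma(t)\nu(t)$, where
$$
\gamma(t)^2=\int|\widehat F|^2\min\{(t\langle\xi\rangle)^{-2s},(t\langle\xi\rangle)^{2-2s}\}\,d\xi\lesssim1 .
$$
Therefore $\nu(t)\le\nu(2t)+Ct^{s-1/2}\gamma(t)$. Since $\nu\lesssim1$ on $[1,\infty)$, for $t\le1/2$ we get
$$
\nu(t)\lesssim1+\sum_{j\ge0,\ 2^jt\le1}(2^jt)^{s-1/2}\gamma(2^jt)\lesssim\ell(t).
$$
To justify the last step when $|s-1/2|\le1/4$, use $\sum_j\gamma(2^jt)^2\lesssim1$, the Cauchy–Schwarz inequality, and (2.3). For other $s$, use $\gamma\lesssim1$ and sum the geometric series.

By convexity, $\Phi_tw$ vanishes in $\Omega_{ct}$ for $t\le1/2$, with some $c\le1$. So (2.5) and Lemma 2.1 give
$$
\|d^{-s}w\|_{L^2(\Omega_{ct})}\lesssim\|w-\Phi_tw\|_s\lesssim t^{1/2}\ell(t).
$$
Since $\ell$ is decreasing, this controls the values $r\in[h,c/2]$ in the definition of $\beta_w(h)$. For larger $r$, apply (2.5) to $w$. ∎

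## 3. The fractional optimal control problem

### 3.1. First order optimality conditions

By [6, section 3], problem (1.1)–(1.2) has a unique solution, characterized by
$$
\bar u=\mathbf S_0(f+\bar z),\qquad \bar p=\mathbf S_0(\bar u-u_d),\qquad \bar z=\operatorname{proj}_{[a,b]}(-\bar p/\alpha). \tag{3.1}
$$

### 3.2. Regularity of the optimal variables

The bootstrap argument of [6] needs more and more steps as $s\to0$. We use the monotonicity of the optimality system instead.

**Theorem 3.1 (uniform regularity).** *We have $|\bar u|+|\bar p|\lesssim d^s$ and $\|f+\bar z\|_\star+\|\bar u-u_d\|_\star\lesssim1$.*

*Proof.* The pointwise bounds follow from Lemma 2.2, applied first to $\bar u$ and then to $\bar p$. Let $G_u$ and $G_p$ be the corresponding functions $G$.

For $|\xi|\le1$, write $\tau v=v(\cdot+\xi)-v$, and set $U=\tau\bar u$, $P=\tau\bar p$, $Z=\tau\bar z$. Let $\omega=\Omega\cap(\Omega-\xi)$, and let $\Gamma$ be the symmetric difference of $\Omega$ and $\Omega-\xi$. By (2.8), $\int U\,\tau G_p=\mathcal A(U,P)=\int P\,\tau G_u$. Hence
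$$
\int_\omega(U^2-PZ)=\int_\omega(U\,\tau u_d+P\,\tau f)+\int_\Gamma(P\,\tau G_u-U\,\tau G_p).
$$
The projection formula in (3.1) gives $-PZ\ge\alpha Z^2$ in $\omega$. The first integral on the right is $O(|\xi|)$, because $f,u_d\in BV$ and $U,P$ are bounded.

If $x\in\Gamma$, both $x$ and $x+\xi$ lie within $|\xi|$ of $\partial\Omega$. So $|U|+|P|\lesssim|\xi|^s$ on $\Gamma$. By (2.1) and Lemma 2.2, $\int_\Gamma(|\tau G_u|+|\tau G_p|)\lesssim|\xi|^{1-s}$. The second integral is therefore $O(|\xi|)$ as well.

Since $|\Gamma|\lesssim|\xi|$, we conclude that $\int_{\mathbb R^n}(U^2+Z^2)\lesssim|\xi|$. The same bound holds for $\tau f$ and $\tau u_d$, because $f,u_d\in L^\infty\cap BV$. ∎

## 4. Approximation of the fractional control problem

### 4.1. A finite element method for the state equation

Let $\mathscr T$ be a conforming simplicial mesh. Each element $T$ has diameter at most $h$ and contains a ball $B_{h/\sigma}(x_T)$. If $\Omega$ is a polytope, $\mathscr T$ triangulates it. Otherwise $\mathscr T$ triangulates an inscribed polytope, and the uncovered part of $\Omega$ lies in $\{d\le\sigma h^2\}$.

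Let $\mathbb V(\mathscr T)\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions that vanish on the boundary of the mesh and outside it. Let $R$ be the $\mathcal A$-orthogonal projection onto $\mathbb V(\mathscr T)$.

On convex domains $\mathbb H^2=H^2(\Omega)\cap H_0^1(\Omega)$ [8]. The Ritz projection $P_{\mathscr T}$ of the Laplacian thus satisfies the classical estimate
$$
\|v-P_{\mathscr T}v\|+h\|\nabla(v-P_{\mathscr T}v)\|\lesssim h^2|v|_2 .
$$
Let $v_k$ be the coefficient of $v$ for the eigenvalue $\lambda_k$ of $\Lambda$. Let $Q_h$ be the spectral projection onto the eigenvalues $\lambda_k>h^{-2}$, and define
$$
[v]_h^2=\sum_k\lambda_k^s\min\{1,h^2\lambda_k\}^{2-s}v_k^2 .
$$
With $v_{\mathscr T}=P_{\mathscr T}(I-Q_h)v$, Lemma 2.1 and interpolation give
$$
h^{-s}\|v-v_{\mathscr T}\|+\|v-v_{\mathscr T}\|_s\lesssim[v]_h\le h^{t-s}|v|_t,\qquad s\le t\le2. \tag{4.1}
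$$
In particular, $\|v-Rv\|_s\lesssim[v]_h$.

#### 4.1.1. Upper bounds

**Theorem 4.1 (uniform error estimates).** *If $w=\mathbf S_0F$, then*
$$
[w]_h\lesssim(h+\varepsilon h^{1/2})\|F\|_\star,\qquad [w]_h\lesssim(h+\varepsilon h^{1/2}\ell)\|F\|. \tag{4.2}
$$
*Consequently, for every $v\in\widetilde H^s(\Omega)$,*
$$
\|v-Rv\|\lesssim(h+\varepsilon h^{1/2}\ell)\|v-Rv\|_s,\qquad\text{and}\qquad \|w-Rw\|\lesssim E\|F\|_\star. \tag{4.3}
$$

*Proof. Step 1.* By (2.6), $w=\Lambda^{-s}F+\Lambda^{-s}Kw$. In $\Omega$ we write
$$
Kw=\chi_hKw+\sum_{t=2^jh,\ j\ge0}K_t,\qquad K_t=(\chi_{2t}-\chi_t)Kw,
$$
where only finitely many terms are nonzero. The dual of (2.5), together with (2.7), gives
$$
[\Lambda^{-s}\chi_hKw]_h\le|\chi_hKw|_{-s}\le2\|d^s\chi_hKw\|\lesssim\varepsilon h^{1/2}\beta_w(h).
$$
The function $K_t$ is supported where $t\le d\le6t$. By (2.7), $\|K_t\|+t\|\nabla K_t\|\lesssim\varepsilon t^{1/2-s}\beta_w(h)$. Hence
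$$
[\Lambda^{-s}K_t]_h\le h|K_t|_{1-s}\lesssim\varepsilon ht^{-1/2}\beta_w(h).
$$
Summing over $t$ yields $[\Lambda^{-s}Kw]_h\lesssim\varepsilon h^{1/2}\beta_w(h)$. Lemmas 2.2 and 2.3 bound $\beta_w(h)$ by multiples of $\|F\|_\star$ and of $\ell\|F\|$, respectively.

*Step 2.* By (4.1), $[\Lambda^{-s}F]_h\le h^s\|F\|$. If $s\ge1/2$, Young's inequality gives
$$
h^s=h^{1-2\varepsilon}(h^{1/2})^{2\varepsilon}\le h+2\varepsilon h^{1/2},
$$
and both bounds in (4.2) follow.

If $s<1/2$, then $h^s\lesssim\varepsilon h^{1/2}\ell$ by (2.3), which proves the second bound. For the first, let $F_1\in H_0^1(\Omega)$ be the mollification of $F1_{\Omega\setminus\Omega_{2h}}$ at scale $h$. Then $\|F-F_1\|+h\|\nabla F_1\|\lesssim h^{1/2}\|F\|_\star$. Therefore
$$
[\Lambda^{-s}F]_h\le h^s\|F-F_1\|+h^{1+s}|F_1|_1\lesssim\varepsilon h^{1/2}\|F\|_\star .
$$

*Step 3.* For $F'\in L^2(\Omega)$ we have $(F',v-Rv)=\mathcal A((I-R)\mathbf S_0F',v-Rv)$. Together with (4.2) and (2.4), this gives (4.3). ∎

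#### 4.1.2. Lower bounds and localization

Fix a nonnegative $\theta\in C_0^\infty(B_{1/\sigma}(0))$ with integral one. Set $\theta_T(x)=\theta((x-x_T)/h)$, which is supported in $T$.

**Lemma 4.2 (lower bound in the energy norm).** *Let $s\ge1/3$, $\|F\|_{L^\infty}\lesssim1$, and $w=\mathbf S_0F\ge\kappa d^s$ in $\Omega\cap B_\rho(x_0)$. There is $c_*>0$ such that $h\le c_*\varepsilon^2$ implies*
$$
\|w-Rw\|_s\gtrsim\varepsilon h^{1/2}.
$$

*Proof. Step 1.* Let $y\in\Omega^c\cap B_{\rho/4}(x_0)$, and let $y^*$ be a nearest boundary point. By (2.2), the ball $B_{d(y)}(y^*)\subset B_\rho(x_0)$ contains a set of measure $\gtrsim d(y)^n$ on which $w\gtrsim d(y)^s$. Since $w\ge0$ in $B_\rho(x_0)$ and $w$ is bounded,
$$
-G(y)\ge c\varepsilon d(y)^{-s}-C\varepsilon .
$$
Thus $-G\gtrsim\varepsilon d^{-s}$ in $\Omega^c\cap B_{4\rho_1}(x_0)$, for some $\rho_1>0$ independent of $s$.

Now let $x\in\Omega\cap B_{\rho_1}(x_0)$, with nearest boundary point $x^*$. Summing (2.2) over dyadic $t$ gives
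$$
\varepsilon\int_{\Omega^c\cap B_{d(x)}(x^*)}d^{-s}\gtrsim d(x)^{n-s}.
$$
This part of $\Omega^c$ contributes at least $c\varepsilon d(x)^{s-2}$ to $N(x)$. The rest of $B_{4\rho_1}(x_0)$ contributes a nonnegative amount, and $\|G\|_{L^1}\lesssim1$ controls its complement. So
$$
N(x)\ge c\varepsilon d(x)^{s-2}-C\varepsilon .
$$

*Step 2.* Consider the elements that meet $\Omega\cap B_{\rho_1/2}(x_0)\cap\{h/2<d<h\}$. For small $h$, their number $k$ satisfies $k\gtrsim h^{1-n}$ by (2.2). The function $Rw$ is affine on each of them, and $\|(-\Delta)^\varepsilon\theta_T\|_{L^1}\lesssim h^{n-2\varepsilon}$. Hence (2.9) gives
$$
(w-Rw,-\Delta\theta_T)=(F,(-\Delta)^\varepsilon\theta_T)+(N,\theta_T)\ge h^{n+s-2}\big(c\varepsilon-C\varepsilon h^{2-s}-Ch^s\big).
$$
If $h\le c_*\varepsilon^2$ with $c_*\le1$, then $h^s\le2c_*^{1/3}\varepsilon$. For small $c_*$ the bracket is therefore at least $c\varepsilon/2$. With $B=\sum_T\theta_T$, summed over these elements,
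$$
k\varepsilon h^{n+s-2}\lesssim(w-Rw,\Lambda B)\le|w-Rw|_s|B|_{2-s}\lesssim\|w-Rw\|_s\,h^{s-2}(kh^n)^{1/2}.
$$
The assertion follows from $kh^n\gtrsim h$. ∎

**Lemma 4.3 (localization at the boundary).** *Let $s\ge1/3$, $\|F\|_\star\lesssim1$, and $w=\mathbf S_0F$. Then $\|w\|_{C^s(\mathbb R^n)}\lesssim1$. For $h\le\delta\le1$,*
$$
\|(I-R)((1-\chi_\delta)w)\|_s\lesssim h\delta^{-1/2}+\varepsilon h^{2/3}, \tag{4.4}
$$
*and $\chi_\delta w=\mathbf S_0\phi_\delta$ with*
$$
|\phi_\delta|\lesssim\delta^{1+s}(d+\delta)^{-1-2s}. \tag{4.5}
$$

*Proof. Step 1.* In this step $\delta\lesssim1$ is arbitrary. Fix a radial Schwartz function $\varphi$ with $0\le\widehat\varphi\le1$, $\widehat\varphi=1$ in $B_1(0)$, and $\widehat\varphi=0$ outside $B_2(0)$. Write $w=w_1+w_2$, where
$$
\widehat w_1=|\xi|^{-2s}(1-\widehat\varphi(\delta\xi))\widehat F .
$$
The dyadic piece of $w_1$ at frequency $1/t$, with $t=2^{-j}\delta$, is $O(t^{2s})$, and its gradient is $O(t^{2s-1})$. Summation gives $|w_1|\lesssim\delta^{2s}$ and $|w_1|_{C^s}\lesssim\delta^s$.

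Let $\varphi_\delta=\delta^{-n}\varphi(\cdot/\delta)$. By (2.9),
$$
-\Delta w_2=N+F*(-\Delta)^\varepsilon\varphi_\delta\quad\text{in }\Omega .
$$
The last term is $O(\delta^{-2\varepsilon})$ in $L^\infty$. Since $F$ is bounded in $H^{\varepsilon/2}(\mathbb R^n)$, this term is also $O(\delta^{-3\varepsilon/2})=O(\delta^{s-3/2})$ in $L^2$.

Where $d\approx\delta$ we thus have $|w_2|\lesssim\delta^s$ and $|\Delta w_2|\lesssim\delta^{s-2}$. The interior gradient estimate gives
$$
|\nabla w_2|\lesssim\delta^{s-1}\quad\text{in }\Omega\cap\{\delta\le d\le3\delta\}.
$$
Taking $\delta=d(x)/2$ proves $|w(x)-w(y)|\lesssim|x-y|^s$ for $x\in\Omega$ and $|x-y|\le d(x)/2$. For the remaining pairs, use $|w|\lesssim d^s$.

*Step 2.* Let $\eta=(1-\chi_\delta)1_\Omega$. Step 1 and the bound on $N$ give $\|\Delta(\eta w_2)\|\lesssim\delta^{s-3/2}$. Hence
$$
[\eta w_2]_h\lesssim h^{2-s}\delta^{s-3/2}\le h\delta^{-1/2}.
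$$
The inequality $|\eta v|_\mu\lesssim\|(\delta^{-2}-\Delta)^{\mu/2}v\|_{L^2(\mathbb R^n)}$ holds for $\mu=0$ and $\mu=2$. By interpolation it holds for $\mu=2s+\varepsilon/2$. Since $\widehat w_1$ vanishes for $|\xi|<1/\delta$, we get $|\eta w_1|_\mu\lesssim\|F\|_{H^{\varepsilon/2}}\lesssim1$. By (4.1) and Young's inequality,
$$
[\eta w_1]_h\lesssim h^{1-\varepsilon/2}\le h+\tfrac32\varepsilon h^{2/3}.
$$
This proves (4.4).

*Step 3.* In $\Omega$, the product rule gives
$$
\phi_\delta(x)=\chi_\delta F+w(-\Delta)^s\chi_\delta-C(n,s)\int\frac{(\chi_\delta(x)-\chi_\delta(y))(w(x)-w(y))}{|x-y|^{n+2s}}\,dy .
$$
Where $d\le4\delta$, each term is $O(\delta^{-s})$. For the last one, use the $C^s$ bound and
$$
s\varepsilon\int\min\{1,|y|/\delta\}|y|^{-n-s}dy\lesssim\delta^{-s}.
$$
Where $d\ge4\delta$, we have $\phi_\delta(x)=-C(n,s)\int\chi_\delta(y)w(y)|x-y|^{-n-2s}dy$. Then (4.5) follows from (2.1). ∎

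### 4.2. A semidiscrete scheme: the variational approach

Let $\mathbf S_{\mathscr T}=R\mathbf S_0$. This operator is self-adjoint on $L^2(\Omega)$ and uniformly bounded from $L^2(\Omega)$ to $\widetilde H^s(\Omega)$. The semidiscrete scheme minimizes $J(\mathbf S_{\mathscr T}(f+g),g)$ over all $g\in L^2(\Omega)$ with $a\le g\le b$. Its solution is characterized by [6, 9]
$$
\bar u_{\mathscr T}=\mathbf S_{\mathscr T}(f+\bar g),\qquad \bar p_{\mathscr T}=\mathbf S_{\mathscr T}(\bar u_{\mathscr T}-u_d),\qquad \bar g=\operatorname{proj}_{[a,b]}(-\bar p_{\mathscr T}/\alpha).
$$

**Theorem 4.4 (variational approach: upper bound).** *For $s\in(0,1)$ and $h\le1/2$,*
$$
\|\bar z-\bar g\|+\|\bar u-\bar u_{\mathscr T}\|+\|\bar p-\bar p_{\mathscr T}\|\lesssim h^2+(1-s)^2h\,\ell(h).
$$

*Proof.* We follow the argument of [9]. We have
$$
\bar u-\bar u_{\mathscr T}=(I-R)\bar u+\mathbf S_{\mathscr T}(\bar z-\bar g),\qquad \bar p-\bar p_{\mathscr T}=(I-R)\bar p+\mathbf S_{\mathscr T}(\bar u-\bar u_{\mathscr T}). \tag{4.6}
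$$
The two projection formulas give $\alpha\|\bar z-\bar g\|^2\le(\bar p-\bar p_{\mathscr T},\bar g-\bar z)$. Insert (4.6) and discard the term $-\|\mathbf S_{\mathscr T}(\bar z-\bar g)\|^2$. This yields
$$
(\bar p-\bar p_{\mathscr T},\bar g-\bar z)\lesssim\big(\|(I-R)\bar u\|+\|(I-R)\bar p\|\big)\|\bar z-\bar g\|. \tag{4.7}
$$
The sum in parentheses is $O(E)$ by Theorems 3.1 and 4.1. The remaining bounds follow from (4.6). ∎

**Theorem 4.5 (variational approach: lower bound).** *Assume (H). There is $h_0>0$, independent of $s$, such that for $s\in(0,1)$ and $h\le h_0$,*
$$
\|\bar z-\bar g\|\gtrsim h^2+(1-s)^2h\,\ell(h).
$$

*Proof.* Let $X=\|\bar z-\bar g\|$ and $m=\min\{-a,b\}$. With the sign from (H), set
$$
w=\pm\bar p,\qquad e=\pm(\bar p-\bar p_{\mathscr T}),\qquad e_0=w-Rw .
$$
By Theorem 3.1, the lemmas above apply to $w$, with $F=\pm(\bar u-u_d)$. By Theorem 4.4, $\|e\|\lesssim E$. For $s\ge1/3$, fix $r_0>0$ independent of $s$ such that $|\bar p|\le\alpha m/2$ in $\Omega_{r_0}$.

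We distinguish three cases. The constant $c_0\le1$ is chosen in Case 2.

*Case 1: $s\le1/3$.* Here $E\approx h^{s+1/2}$. Let $\vartheta\in(0,1)$. By (H) and (2.2),
$$
\|\bar z\|_{L^2(\Omega_{\vartheta h})}\gtrsim(\vartheta h)^{s+1/2}\ge\vartheta^{5/6}h^{s+1/2}.
$$
On the other hand, $|\bar g|\le|\bar p_{\mathscr T}|/\alpha$. The Hardy inequality and an inverse estimate give
$$
\|\bar g\|_{L^2(\Omega_{\vartheta h})}\lesssim\vartheta h\|\nabla(\chi_h\bar p_{\mathscr T})\|\lesssim\vartheta\|\bar p_{\mathscr T}\|_{L^2(\Omega_{4h})}\lesssim\vartheta h^{s+1/2}.
$$
A small fixed $\vartheta$ yields $X\gtrsim E$.

*Case 2: $s\ge1/3$ and $h\le c_0\varepsilon^2$.* Here $E\approx\varepsilon^2h\ell$. We choose, in this order, a large $L\ge1$, a small $r\le1/2$, and $c_0=\min\{c_*,r/(2L)\}$. Put $\delta_0=Lh/\varepsilon^2$, so that $\delta_0\le r/2$.

*Step 2.1: one scale.* Let $\delta\in[\delta_0,r]$. Since $h\le1/L$, the right-hand side of (4.4) is at most $2L^{-1/6}\varepsilon h^{1/2}$. For large $L$, Lemma 4.2 then gives
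$$
\|(I-R)((1-\chi_\delta)w)\|_s\le\tfrac12\|e_0\|_s .
$$
Consequently,
$$
\mathcal A(\chi_\delta w,e_0)\ge\tfrac12\|e_0\|_s^2\gtrsim\varepsilon^2h,\qquad \|(I-R)(\chi_\delta w)\|_s\le\tfrac32\|e_0\|_s .
$$
The second inequality, Theorem 4.1, and (2.4) imply $\|R(\chi_\delta w)\|\lesssim\delta^{s+1/2}+E$. By (4.6),
$$
(\phi_\delta,e)=\mathcal A(\chi_\delta w,e_0)\pm(\bar u-\bar u_{\mathscr T},R(\chi_\delta w))\ge c\varepsilon^2h-CE(\delta^{s+1/2}+E).
$$

*Step 2.2: the constraints.* Let $\mathcal G=\{x\in\Omega_{r_0}:|e(x)|\le\alpha m/2\}$. On $\mathcal G$ neither control is truncated, so $|e|=\alpha|\bar z-\bar g|$ there.

By (4.5), the integral of $|\phi_\delta e|$ over $\Omega\setminus\Omega_{r_0}$ is $O(\delta^{1+s}E)$. Its integral over $\{|e|>\alpha m/2\}$ is $O(\delta^{-s}\|e\|^2)=O(\delta^{-s}E^2)$. Moreover, $h^{1-s}\ell^2\le\int_0^1t^{s-1}dt\le3$, and hence
$$
\delta^{-s}E^2\lesssim\varepsilon^2h\,(h/\delta)^s\,h^{1-s}\ell^2\lesssim L^{-1/3}\varepsilon^2h .
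$$
We now fix $L$ so large that the terms containing $E^2$ are absorbed. Then
$$
\int_{\mathcal G}\phi_\delta\,e\ge\varepsilon^2h\,\big(c_1-C\ell\,\delta^{s+1/2}\big),\qquad \delta_0\le\delta\le r, \tag{4.8}
$$
where $c_1>0$ and $C$ do not depend on $r$.

*Step 2.3: summation over scales.* Let $\delta$ range over the numbers $2^j\delta_0\le r$, $j\ge0$. Set
$$
\phi=\sum_\delta\delta^{2s-1}\phi_\delta,\qquad \Theta=\sum_\delta\delta^{2s-1}.
$$
By (4.5), $\|\phi_\delta\|_{L^\infty}\lesssim\delta^{-s}$ and $\|\phi_\delta\|_{L^1}\lesssim\delta^{1-s}$. For $\delta\le\delta'$ this gives
$$
(\delta\delta')^{2s-1}|(\phi_\delta,\phi_{\delta'})|\lesssim(\delta\delta')^{s-1/2}(\delta/\delta')^{1/2}.
$$
Thus $\|\phi\|^2\lesssim\Theta$. The Cauchy–Schwarz inequality also gives $\sum_\delta\delta^{3s-1/2}\lesssim\Theta^{1/2}r^{2/3}$. Multiply (4.8) by $\delta^{2s-1}$, sum, and divide by $\Theta^{1/2}$. We obtain
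$$
CX\ge\varepsilon^2h\,\big(c_1\Theta^{1/2}-C\ell\,r^{2/3}\big).
$$

By (2.3), $\Theta\ge\frac r2\ell(\delta_0)^2$. We claim that $\ell(\delta_0)\ge c(L)\ell$. If $\varepsilon\le1/4$, both quantities are comparable to $1$. Otherwise $\delta_0\le16Lh$, and
$$
\ell^2\le\ell(\delta_0)^2+(16L)^2\delta_0^{2s-1}\le C(L)\,\ell(\delta_0)^2
$$
by (2.3). Hence $\Theta^{1/2}\ge c(L)r^{1/2}\ell$. Since $r^{2/3}=o(r^{1/2})$ as $r\to0$, a small fixed $r$ gives $X\gtrsim\varepsilon^2h\ell\approx E$.

*Case 3: $h>c_0\varepsilon^2$.* For small $h$ we have $\varepsilon\le1/4$ and $E\approx h^2$. Suppose that the assertion fails. Then there are orders $s_k$, meshes, and data, all with the same constants, such that
$$
h_k\to0,\qquad \varepsilon_k\to0,\qquad X_k/h_k^2\to0 .
$$
By Lemma 4.3, a subsequence of $w_k$ converges uniformly to a function $w_\infty$. This limit vanishes on $\partial\Omega$ and satisfies $w_\infty\ge\kappa d$ in $\Omega\cap B_\rho(x_0)$.

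In (2.9), the functions $(-\Delta)^{\varepsilon_k}F_k$ are eventually bounded in $H^{1/6}(\mathbb R^n)$, and $N_k\to0$ locally uniformly. Along a further subsequence, $\Delta w_k$ converges in $L^2_{\rm loc}(\Omega)$. Hence $w_k\to w_\infty$ in $H^2_{\rm loc}(\Omega)$. Define the piecewise constant function $H_k$ by
$$
H_k|_T=h_k^{-n}\int\theta_T\,D^2w_k .
$$
These local averages converge to $D^2w_\infty$ in $L^2_{\rm loc}(\Omega)$.

Call an element $T\subset\Omega_{r_0}$ *good* if $|\bar p_{\mathscr T}|\le\alpha m$ on $T$. On a good element neither control is truncated and $\bar p_{\mathscr T}$ is affine. Integration by parts gives
$$
\|H_k\|_{L^2(T)}\lesssim h_k^{-2}\|\bar z-\bar g\|_{L^2(T)} .
$$
Any other element $T\subset\Omega_{r_0}$ has a vertex at which $|\bar p_{\mathscr T}|$ attains a maximum greater than $\alpha m$. On the copy of $T$ shrunk by the factor $1/8$ towards that vertex, $|\bar g|\ge3m/4$ and $|\bar z|\le m/2$. The total measure of these elements is therefore $O(X_k^2)$.

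It follows that $H_k\to0$ in measure on compact subsets of $\Omega_{r_0}$, so $D^2w_\infty=0$ in $\Omega_{r_0}$. This set is connected because $n\ge2$, and thus $w_\infty$ is affine on it. An affine function that vanishes on $\partial\Omega$ is zero. This contradicts $w_\infty\ge\kappa d$ near $x_0$. ∎

The quadratic rate in [9] rests on an $O(h^2)$ bound for the error of the solution operator. The following is its exact fractional counterpart.

**Corollary 4.6 (error of the solution operator).** *There is $h_0>0$ such that, for $s\in(0,1)$ and $h\le h_0$,*
$$
\|\mathbf S_0-\mathbf S_{\mathscr T}\|_{\mathcal L(L^2(\Omega))}\approx h^2+(1-s)^2h\,\ell(h)^2 .
$$

*Proof.* Let $D$ be the norm of $(I-R)\mathbf S_0$ from $L^2(\Omega)$ to $\widetilde H^s(\Omega)$. Since $((\mathbf S_0-\mathbf S_{\mathscr T})F,F)=\|(I-R)\mathbf S_0F\|_s^2$, the left-hand side equals $D^2$. By (4.2), $D\lesssim h+\varepsilon h^{1/2}\ell$.

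For the converse, take the data of section 5.2, which satisfy (H) uniformly in $s$. Theorem 4.5, estimate (4.7), and the duality argument for (4.3) give
$$
E\lesssim\|\bar z-\bar g\|\lesssim D\,(h+\varepsilon h^{1/2}).
$$
Now apply (2.4). ∎

### 4.3. A fully discrete scheme

Let $\mathbb W(\mathscr T)$ be the space of piecewise constant functions, where the uncovered part of $\Omega$, if any, counts as one more cell. Let $\Pi$ be the $L^2$-projection onto $\mathbb W(\mathscr T)$. The control $\bar z_{\mathscr T}$ minimizes $J(\mathbf S_{\mathscr T}(f+z),z)$ over $z\in\mathbb W(\mathscr T)$ with $a\le z\le b$. In this subsection, $\bar p_{\mathscr T}$ is the associated discrete adjoint state.

**Theorem 4.7 (fully discrete scheme).** *For $s\in(0,1)$ and $h\le1/2$,*
$$
\|\bar z-\bar z_{\mathscr T}\|\lesssim h\,\ell(h).
$$
*If (H) holds, $s\ge s_0>0$, and $h\le h_0$, then*
$$
\|\bar z-\bar z_{\mathscr T}\|\ge\|\bar z-\Pi\bar z\|\gtrsim h\,\ell(h).
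$$
*In the lower bound, $h_0$ and the hidden constant also depend on $s_0$.*

*Proof. Step 1: approximation of $\bar p$.* By (4.2), $\|Q_t\bar p\|\le t^s[\bar p]_t\lesssim t^{s+1/2}$ for all $t\le1/2$. For $v=(I-Q_h)\bar p$, summation over dyadic ranges of eigenvalues and (2.3) give $\|\nabla v\|\lesssim\ell$. We apply the Poincaré inequality on the elements and the Hardy inequality on the extra cell. This yields
$$
\pi:=\|\bar p-\Pi\bar p\|\lesssim h^{s+1/2}+h\ell\lesssim h\ell .
$$
Moreover,
$$
\|\bar z-\Pi\bar z\|\le\|\bar z-\operatorname{proj}_{[a,b]}(-\Pi\bar p/\alpha)\|\le\pi/\alpha .
$$

*Step 2: the upper bound.* Let $X=\|\bar z-\bar z_{\mathscr T}\|$. As in [6], test the continuous and discrete variational inequalities with $\bar z_{\mathscr T}$ and $\Pi\bar z$. Since $\Pi\bar z-\bar z$ is orthogonal to $\mathbb W(\mathscr T)$,
$$
\alpha X^2\le(\bar p-\bar p_{\mathscr T},\bar z_{\mathscr T}-\bar z)+(\bar p_{\mathscr T}-\Pi\bar p,\Pi\bar z-\bar z).
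$$
Relations (4.6) and (4.7) hold with $\bar z_{\mathscr T}$ in place of $\bar g$. Hence $X^2\lesssim EX+(E+X+\pi)\pi$, and $X\lesssim h\ell$ by (2.4).

*Step 3: the boundary elements.* Assume (H) and $s\ge s_0$, and put $Y=\|\bar z-\Pi\bar z\|$. Fix $r_0>0$, depending on $s_0$, such that $\bar z=-\bar p/\alpha$ in $\Omega_{r_0}$. Let
$$
A=\Omega\cap B_{\rho/2}(x_0)\cap\{\vartheta h/2<d<\vartheta h\}.
$$
For fixed $\vartheta\in(0,1)$ and small $h$, the set $A$ is covered by elements, and $|A|\gtrsim\vartheta h$.

If $T$ meets $A$, then $|\bar p|\ge\kappa(h/2\sigma)^s$ on $B_{h/2\sigma}(x_T)$, whereas $|\bar p|\le C(\vartheta h)^s$ on $A\cap T$. Fix $\vartheta$, depending on $s_0$, so that the second bound is at most half the first. Then
$$
\|\bar p-\Pi\bar p\|_{L^2(T)}^2\gtrsim h^{2s}|A\cap T| .
$$
Summing over $T$ gives $Y\gtrsim h^{s+1/2}$.

*Step 4: the remaining layers.* By (4.1), (4.2), and Step 3, there is $v\in\mathbb V(\mathscr T)$ with $\|\bar p-v\|\lesssim h^{s+1/2}\lesssim Y$. Since $v$ is affine on each element,
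$$
h\|\nabla v\|_{L^2(T)}\lesssim\|v-\Pi\bar p\|_{L^2(T)} .
$$
Therefore $h\|\nabla v\|_{L^2(\Omega_{r_0/2})}\lesssim Y$. The one-dimensional Hardy inequality in boundary charts gives $h\|v/d\|_{L^2(\Omega_{r_1})}\lesssim Y$ for some fixed $r_1>0$. Consequently,
$$
h\|\bar p/d\|_{L^2(\Omega_{r_1}\setminus\Omega_h)}\le h\|v/d\|_{L^2(\Omega_{r_1})}+\|\bar p-v\|\lesssim Y .
$$
By (H), (2.2), and (2.3), the left-hand side is at least $ch\ell$. ∎

## 5. Examples

Some nondegeneracy is needed for a lower bound: if $f=u_d=0$ and $a<0<b$, both errors vanish. Condition (H) is mild. If $\partial\Omega$ is $C^2$, then $\bar p/d^s$ is continuous on $\overline\Omega$ [15, Theorem 1.2]. For fixed $s$ and $a<0<b$, condition (H) thus fails only if this quotient vanishes on all of $\partial\Omega$. In the following examples, (H) holds with constants independent of $s$.

### 5.1. Unit disc

The benchmark of [6, section 5.1] has $a=-0.9$, $b=0.9$, $\alpha=0.1$, and
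$$
\bar u=x_1(1-|x|^2)_+^s,\qquad \bar p=-\alpha(1-|x|^2)_+^s .
$$
Its target is $\bar u$ plus a constant, and its source is a multiple of $x_1$ minus $\bar z$. Both are bounded in $L^\infty\cap BV$ uniformly in $s$. Since $-\bar p\ge\alpha d^s$, condition (H) holds with $\kappa=\alpha$. Theorems 4.4, 4.5, and 4.7 therefore apply to this benchmark. In particular, at $s=1/2$ neither scheme is first order accurate on any sequence of quasi-uniform meshes.

### 5.2. Constant data

Let $\Omega$ be any of the domains considered here, and let $a<0<b$ and $f=0$. By Lemma 2.2, $|\bar u|\le C_0$, with $C_0$ independent of $s$ and $u_d$. For $u_d\equiv C_0+1$, the maximum principle gives $-\bar p\ge\mathbf S_01$.

Let $x_0$ be any boundary point in the $C^2$ case, or a relative interior point of a facet otherwise. Every boundary point near $x_0$ is touched by an interior ball $B_r(y)$ of a fixed radius. Comparison with the explicit solution in that ball [7] gives
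$$
\mathbf S_01\ge\frac{\Gamma(n/2)}{4^s\,\Gamma(n/2+s)\,\Gamma(1+s)}\,(r^2-|x-y|^2)_+^s .
$$
Hence $-\bar p\gtrsim d^s$ near $x_0$, uniformly in $s$, and (H) holds.

## 6. Conclusion

For convex domains, quasi-uniform meshes, and bounded data of bounded variation satisfying (H), the error of the variational discretization is comparable to $h^2+(1-s)^2h\,\ell(h)$. This single formula connects the quadratic rate of [9] with the reduced rates of [6], and for small $h$ it can be improved only by a constant factor. Our constants depend on $\alpha$, and the lower bound for piecewise constant controls is not claimed to be uniform as $s\to0$. Nonconvex domains and graded meshes are not treated.
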